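# A Short Proof of Strong Uniform Consistency Rates for the Local Linear Conditional Distribution Estimator with Functional α-Mixing Data, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the pointwise and uniform almost-complete rates stated by Leulmi and Leulmi for the local linear estimator of a conditional distribution under arithmetic α-mixing. Their hypotheses must be completed in three places. The two conditions printed for the pair $(X_1,X_2)$ are needed at other lags as well, and the uniform result needs a bound on the mass of thin shells. We show by examples that the uniform theorem is false if any one of these three additions is omitted. With them, we obtain the stated rates for all the stated mixing exponents, bandwidths and entropy constants. The main tool is an elementary maximal inequality.

**Keywords** Functional data · Local linear estimation · Strong mixing · Uniform almost-complete convergence

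**Mathematics Subject Classification (2010)** 62G05 · 62G20 · 60E15

## 1 Introduction

Local linear smoothing with a functional covariate was studied for independent data in [1] (regression) and [10] (conditional distribution and quantiles). The regression case was extended to α-mixing samples in [8]. Building on these papers, Leulmi and Leulmi [7] state a pointwise rate for the conditional distribution (their Theorem 1) and, as their main result, a uniform rate (their Theorem 2).

The proof in [7] normalizes two double sums by the expectation of one weight, estimates covariances between their factors, and applies the Fuk–Nagaev inequality at each point of a net. Several steps are taken from [8] and [10]. The closest other treatment that we know is that of Matsuoka and Torrent [9], for regression. They point out that [8] treats all pairs $(X_i,X_j)$ as if they had the law of $(X_1,X_2)$. They impose conditions on every pair of the sample, and their uniform theorem assumes geometric mixing.

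Our first aim is a simpler proof. The estimator is a rational function of five ordinary averages, so it suffices to control these averages and one deterministic determinant. No expectation of a double sum is needed. One bracketing step handles the covariate and the response together. One maximal inequality then handles all the brackets, using only the inequalities of Markov and Doob. It also covers every entropy constant, whereas a union bound over the Fuk–Nagaev remainders is not summable when that constant is large.

Our second aim is to settle the hypotheses. **Read literally, Theorems 1 and 2 of [7] are false.** We prove them after adding conditions (A1) and (A2) below and, for Theorem 2, condition (A3). The first two extend conditions on $(X_1,X_2)$ to all pairs of the sample, in the manner of [9]. The third holds if the derivative bound that [7] places on a comparison function is placed on the small ball probabilities themselves. None of the three can be omitted.

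Most ingredients are classical. The expression through averages is standard [4] and also underlies the appendix of [7]. The blocking is Bernstein's, and the bracketing is that of the Glivenko–Cantelli theorem. The scalar case of Lemma 4 is an inequality of Fuk–Nagaev type (compare [11, Chapter 6]), proved here by the usual exponential martingale. Its induction step is the first-passage argument of Hoffmann-Jørgensen [6]; a related argument gives Ottaviani's inequality under strong mixing in [2], see also [3]. We have not seen elsewhere the alternation of this argument with a union bound, which keeps the number of brackets out of the mixing remainder.

Sections 2 and 3 contain the pointwise and the uniform theorem. Section 4 gives the counterexamples and is not used in their proofs. The lemmas are proved in Section 5.

Throughout, $(\mathscr F,d)$ is a semimetric space: $d$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. We write $B(x,h)$ for the closed ball, and $S_{\mathbb R}$ is a compact subset of $\mathbb R$. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always large.

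**Definition 1** The α-mixing coefficient $\alpha(k)$ of a strictly stationary sequence $(Z_i)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $l\ge1$, $A\in\sigma(Z_i:i\le l)$ and $B\in\sigma(Z_i:i\ge l+k)$.

**Definition 2** We write $U_n=O_{a.co.}(v_n)$ if $\sum_nP(|U_n|>Cv_n)<\infty$ for some $C$. Outer probability is understood if $U_n$ is not measurable.

## 2 Model and pointwise almost-complete convergence

Let $Z_i=(X_i,Y_i)$ be a strictly stationary sequence in $\mathscr F\times\mathbb R$, each term distributed as $(X,Y)$. Let $F^x(y)=P(Y\le y\mid X=x)$ be a regular conditional distribution function, and put $\Phi_x(h)=P(X\in B(x,h))$.

Let $H$ be the distribution function of a probability density $H_0$ that vanishes outside $[-1,1]$. This includes the kernels of type 0 of [5], used in [7]. For bandwidths $h=h_n>0$ and $g=g_n>0$, set

$$K_i=K\Big(\frac{d(X_i,x)}h\Big),\qquad u_i=\frac{\beta(X_i,x)}h,\qquad I_i=1_{B(x,h)}(X_i),\qquad H_y(Y)=H\Big(\frac{y-Y}g\Big).$$

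After cancelling a factor $h^2$, and with $0/0=0$, the estimator of [7] is

$$\widehat F^x(y)=\frac{\sum_{i,j=1}^n u_i(u_i-u_j)K_iK_jH_y(Y_j)}{\sum_{i,j=1}^n u_i(u_i-u_j)K_iK_j}.\tag{1}$$

For a fixed $x$, the hypotheses of [7] are the following. We have corrected evident misprints in the arguments of (H2) and (H3).

**(H1)** $\Phi_x(\eta)>0$ for all $\eta>0$.

**(H2)** For some $b_1,b_2>0$, we have $|F^x(y)-F^{x'}(y')|\le C(d(x,x')^{b_1}+|y-y'|^{b_2})$ whenever $x'\in B(x,h)$, $y\in S_{\mathbb R}$ and $|y-y'|\le g$.

**(H3)** $c\,d(x',x)\le|\beta(x',x)|\le C\,d(x',x)$ for all $x'\in\mathscr F$.

**(H4)** $K$ is differentiable on $[0,1]$, and $c1_{[0,1]}\le K\le C1_{[0,1]}$.

**(H5)** (a) $\alpha(k)\le Ck^{-a}$, where $a>4+2\xi$ and $\xi>0$. (b) $c\,\Phi_x(h)^{a/(a-1)}\le E[I_1I_2]\le C\,\Phi_x(h)^{a/(a-1)}$.

**(H6)** For $j=2$,

$$E\big[h^{-2}d(X_1,x)^2K_1I_j\big]\ge c\,E[I_1I_j],\qquad E[u_1u_jI_1I_j]=o\big(E[u_1^2u_j^2I_1I_j]\big).\tag{2}$$

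**(H7)** $h\to0$, $n^\xi g\to0$, and $n\Phi_x(h)\ge c\,n^{\frac{5+2\xi}{a+1}+\eta_0}$ for some $0<\eta_0<\frac{a-4-2\xi}{a+1}$.

In [7] the first expectation in (2) is written as

$$\int_0^1P\big(zh\le d(X_1,x)\le h,\ I_2=1\big)\,(z^2K(z))'\,dz,$$

which is the same quantity by Fubini's theorem. We add two conditions.

**(A1)** The upper bound in (H5b) holds for $E[I_1I_j]$, uniformly in $2\le j\le n$.

**(A2)** The relations (2) hold uniformly in $2\le j\le n$.

**Theorem 1** *Under (H1)–(H7), (A1) and (A2),*

$$\sup_{y\in S_{\mathbb R}}|\widehat F^x(y)-F^x(y)|=O(h^{b_1}+g^{b_2})+O_{a.co.}\left(\sqrt{\frac{\ln n}{n\Phi_x(h)}}\right).$$

Put $\varphi=\Phi_x(h)$ and $\varepsilon_n=\sqrt{\ln n/(n\varphi)}$. Of the numerical conditions in (H5a) and (H7), we retain only

$$a>3,\qquad n\varphi\ge n^\gamma\quad\text{for some }\gamma>\frac4{a+1}.\tag{3}$$

In particular $\varepsilon_n\to0$. For $p\in\{0,1,2\}$ and $y\in[-\infty,\infty]$, define

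$$M_p(x,y)=\frac1{n\varphi}\sum_{i=1}^nK_iu_i^pH_y(Y_i),\qquad s_p=M_p(x,\infty),\qquad t_p=M_p(x,y)-F^x(y)s_p.$$

Expanding (1) gives, whenever the denominator is nonzero,

$$\widehat F^x(y)-F^x(y)=\frac{s_2t_0-s_1t_1}{s_0s_2-s_1^2}.\tag{4}$$

The theorem follows from this identity and two lemmas, proved in the Appendix.

**Lemma 1** *Under the hypotheses of Theorem 1, for $p=0,1,2$ and uniformly in $y\in S_{\mathbb R}$,*

$$Es_p=O(1),\qquad Et_p=O(h^{b_1}+g^{b_2}),\qquad Es_0\,Es_2-(Es_1)^2\ge c.$$

**Lemma 2** *Under the hypotheses of Theorem 1, for $p=0,1,2$,*

$$\sup_{y\in[-\infty,\infty]}|M_p(x,y)-EM_p(x,y)|=O_{a.co.}(\varepsilon_n).$$

**Proof of Theorem 1** By Lemma 2, outside events of summable probability, all the $s_p$ and $t_p$ are within $C\varepsilon_n$ of their means. By Lemma 1, the denominator of (4) is then at least $c/2$, and the numerator is $O(h^{b_1}+g^{b_2}+\varepsilon_n)$. ∎

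## 3 Uniform almost-complete convergence

Let $S_{\mathscr F}\subset\mathscr F$. Write $\psi_{S_{\mathscr F}}(r)$ for the logarithm of the least number of balls of radius $r$, centred in $S_{\mathscr F}$, that cover $S_{\mathscr F}$. From now on $r=\ln n/n$. The hypotheses of [7] are the following.

**(U1)** There is a differentiable $\Phi$ such that $0<c\,\Phi(\eta)\le\Phi_x(\eta)\le C\,\Phi(\eta)$ for all $x\in S_{\mathscr F}$ and $\eta>0$. Moreover $\Phi(0)=0$, and $\Phi'<C$ near $0$.

**(U2)** (H2) holds uniformly in $x\in S_{\mathscr F}$.

**(U3)** (H3) holds uniformly in $x\in S_{\mathscr F}$, and $|\beta(z,x)-\beta(z,x')|\le C\,d(x,x')$ for $z\in\mathscr F$ and $x,x'\in S_{\mathscr F}$.

**(U4)** (H4) holds, and $K$ is Lipschitz on $[0,1]$.

**(U5)** (a) $\alpha(k)\le Ck^{-a}$, where $a>6+2\xi$ and $\xi>0$. (b) For all $x,x'\in S_{\mathscr F}$,

$$c\,\Phi(h)^{a/(a-1)}\le P\big(X_1\in B(x,h),\,X_2\in B(x',h)\big)\le C\,\Phi(h)^{a/(a-1)}.$$

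**(U6)** (H6) holds uniformly in $x\in S_{\mathscr F}$.

**(U7)** $h\to0$, $n^\xi g\to0$, and $n\Phi(h)\ge c\,n^{\frac{7+2\xi}{a+1}+\eta_0}$ for some $0<\eta_0<\frac{a-6-2\xi}{a+1}$. Moreover $\psi_{S_{\mathscr F}}(r)\sim C\ln n$.

By (H4), the kernel jumps at $1$. Moving the centre $x$ therefore requires control of the mass near the boundary of the ball.

**(A3)** $\sup_{x\in S_{\mathscr F}}P(h-r<d(X,x)\le h+r)\le Cr$.

This holds if the bound on $\Phi'$ in (U1) is satisfied, uniformly, by the functions $\Phi_x$ themselves.

**Theorem 2** *Assume (U1)–(U7) and (A3), and assume (A1) and (A2) uniformly in $x\in S_{\mathscr F}$. Then*

$$\sup_{x\in S_{\mathscr F}}\sup_{y\in S_{\mathbb R}}|\widehat F^x(y)-F^x(y)|=O(h^{b_1})+O(g^{b_2})+O_{a.co.}\left(\sqrt{\frac{\psi_{S_{\mathscr F}}(\ln n/n)}{n\Phi(h)}}\right).$$

We now take $\varphi=\Phi(h)$ in the definitions of $\varepsilon_n$ and $M_p$. Relations (3) and (4) remain valid.

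**Lemma 3** *Under the hypotheses of Theorem 2, the bounds of Lemma 1 hold uniformly in $x\in S_{\mathscr F}$, and for $p=0,1,2$,*

$$\sup_{x\in S_{\mathscr F}}\ \sup_{y\in[-\infty,\infty]}|M_p(x,y)-EM_p(x,y)|=O_{a.co.}(\varepsilon_n).$$

**Proof of Theorem 2** By Lemma 3, outside events of summable probability, the denominator of (4) is at least $c/2$ and the numerator is $O(h^{b_1}+g^{b_2}+\varepsilon_n)$, for all $x\in S_{\mathscr F}$ and $y\in S_{\mathbb R}$ at once. Since $\psi_{S_{\mathscr F}}(r)\sim C\ln n$, the quantity $\varepsilon_n$ has the stated order. ∎

**Remark 1** The proofs use neither the lower bounds in (H5b) and (U5b) nor the condition on $n^\xi g$. The restrictions on $a$ and $n\varphi$ may be relaxed to (3). Condition (A2) is used only for $j=n$.

## 4 Counterexamples

**Proposition 1** *Hypotheses (U1)–(U7), together with any two of (A1), (A2) and (A3) holding uniformly on $S_{\mathscr F}$, do not imply the conclusion of Theorem 2. Likewise, neither (A1) nor (A2) can be omitted from Theorem 1.*

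### 4.1 A common construction

Take $\mathscr F=C[0,1]\times\{-1,1\}$, with $d$ the supremum distance between first components. Put $\beta((f,\sigma),x)=\sigma\,d((f,\sigma),x)$, $K=1_{[0,1]}$ and $S_{\mathbb R}=\{0\}$. Let $S_{\mathscr F}$ consist of the points $x_\theta=(|\cdot-\theta|,1)$, $\theta\in[0,1]$. This set is isometric to $[0,1]$, so the entropy condition holds, as do (U3) and (U4).

Given random nonnegative 1-Lipschitz functions $\rho_i$, set

$$X_i=(f_i,\sigma_i),\qquad f_i=\max\{|\cdot-T_i|,\rho_i\}.$$

Here $T_i$ is uniform on $[0,1]$, $\sigma_i$ is a fair sign, and $Y_i$ is uniform on $[-2,-1]\cup[1,2]$. Unless stated otherwise, these variables are independent of each other and of $(\rho_i)$. Since $|f_i(s)-f_i(\theta)|\le|s-\theta|\le f_i(s)+f_i(\theta)$, we have

$$d(X_i,x_\theta)=\max\{|\theta-T_i|,\rho_i(\theta)\}.$$

In each example $Y$ is independent of $X$. Hence $F^x(0)=1/2$, and (U2) holds with $b_1=400$ and $b_2=1$. Given $I_1=I_j=1$, the variable $T_1$ is uniform on $[\theta-h,\theta+h]\cap[0,1]$. This gives the first relation in (2) for every $j$. When the signs are independent and fair, the second relation holds for every $j$ because its left side is zero.

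Take $a=8$, $\xi=1/2$, $\eta_0=1/30$ and $g=1/n$. We shall always have $h\le n^{-1/400}$ and $\Phi(h)\ge cn^{-0.07}$. Thus (U7) holds and the bias terms are $O(1/n)$. The examples also work with $g=n^{-0.49}$, which meets the condition $n^\xi g\to\infty$ used in the appendix of [7].

If the denominator of (1) vanishes, then every term in it vanishes, and the error at $y=0$ is $1/2$. Otherwise

$$\widehat F^x(0)-\tfrac12=-\tfrac12\sum_iw_i\operatorname{sgn}Y_i,\qquad\sum_iw_i=1,\qquad\sum_iw_iu_i=0,\tag{5}$$

where $w_i$ is proportional to $I_i(s_2-s_1u_i)$. For independent fair signs $\epsilon_k$ and real numbers $v_k$, we have $E(\sum v_k\epsilon_k)^4\le3(\sum v_k^2)^2$. The Paley–Zygmund inequality therefore gives

$$P\Big(\big|\textstyle\sum v_k\epsilon_k\big|\ge\frac12\big(\sum v_k^2\big)^{1/2}\Big)\ge\frac3{16}.\tag{6}$$

### 4.2 Omitting (A1)

Let $\zeta_j$, $j\in\mathbb Z$, be independent, with $P(\zeta_j\le\eta)=\eta^{13/2}$ on $[0,1]$. Say that $j$ *covers* $i$ if $0\le i-j\le\zeta_j^{-1/2}$. For $i>j$ this has probability $(i-j)^{-13}$, so almost surely each $i$ is covered by finitely many indices. Let $J(i)$ be the one with the least $\zeta_j$, and put $\rho_i\equiv R_i=\zeta_{J(i)}$.

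Give $i$ the label $(J(i),\,(i-J(i))\bmod2)$. Attach an independent copy of $(T,Y)$ to every possible label, and let $(T_i,Y_i)$ be the copy attached to the label of $i$. The signs remain independent. Take $h=n^{-1/100}$.

The sequence is stationary. Unless some $j\le0$ covers $k$, the observations from time $k$ on agree with functions of the variables of positive index. Hence $\alpha(k)=O(k^{-12})$.

The events $\{\zeta_j\le\eta,\ j\text{ covers }1\}$ are independent, and their probabilities have a sum of order $E[\zeta_0^{-1/2};\zeta_0\le\eta]\asymp\eta^6$. The same is true if $j$ must cover both $1$ and $2$. Therefore

$$P(R_1\le\eta)\asymp P(R_1\le\eta,\,R_2\le\eta)\asymp\eta^6\qquad(0<\eta\le1).$$

Consecutive labels differ, so (U1) and (U5b) hold with $\Phi(\eta)=\eta^7/(1+\eta^7)$. Also $P(R_1\in A)\le2E[\zeta_0^{-1/2};\zeta_0\in A]$, so $R_1$ has a bounded density and (A3) holds. Condition (A2) holds by Section 4.1.

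Fix $x\in S_{\mathscr F}$. Let $\Lambda$ be the number of distinct labels among the $i\le n$ with $I_i=1$. Then

$$E\Lambda\le Ch(nh^{13/2}+h^6)\le Cnh^{15/2}.$$

Group the weights in (5) by label. By the Cauchy–Schwarz inequality, the squares of the grouped weights sum to at least $1/\Lambda$. Apply Markov's inequality to $\Lambda$, and apply (6) given the covariates and labels. With probability at least $3/32$, the error is at least $c(nh^{15/2})^{-1/2}$. The ratio of this bound to $\varepsilon_n$ has order $h^{-1/4}/\sqrt{\ln n}\to\infty$. Both theorems therefore fail without (A1).

### 4.3 Omitting (A2)

Put $\eta_k=2^{-2^k}$ for $k\ge1$, and let $h$ be the term of this sequence in $[n^{-1/200},n^{-1/400})$. Let $\zeta_i$ have a bounded continuous density that gives mass proportional to $\eta_k^{13}$ to $[\eta_k-\eta_k^2,\eta_k]$ and vanishes elsewhere. Let $P(\zeta_i'\le\eta)=\eta^{14}$ on $[0,1]$, all these variables being independent. Put

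$$\rho_i\equiv R_i=\min(\zeta_i,\zeta'_{i-1},\zeta'_i),$$

and replace $\sigma_i$ by $1$ whenever $R_i=\zeta_i$.

The sequence is 1-dependent, and $R_1$ has a bounded continuous density. Thus (A3) holds, and (U1) holds with $\Phi(\eta)=\eta P(R_1\le\eta)/(1+\eta)$. We have $\Phi(h)\asymp h^{14}$, and the probability in (U5b) has order $h^{16}$. This gives (U5) and (A1). Finally,

$$|E[u_1u_2I_1I_2]|\le Ch^2P(\zeta_1\le h)^2=O(h^{28}),\qquad E[u_1^2u_2^2I_1I_2]\asymp h^{16},$$

so (U6) holds.

Fix $x\in S_{\mathscr F}$. If $I_1=1$ and $R_1=\zeta_1\ge h-h^2$, then $|1-u_1|\le h$. The rest of the event $\{I_1=1\}$ has probability $O(h^{15})$. Hence $E[(1-u_1)^2I_1]=O(h^{15})$.

By (5), $\sum w_i(1-u_i)=1$, so $\sum w_i^2\ge1/\sum(1-u_i)^2I_i$. By Markov's inequality and (6), the error is at least $c(nh^{15})^{-1/2}$ with probability at least $3/32$. The ratio to $\varepsilon_n$ has order $(h\ln n)^{-1/2}\to\infty$. Both theorems therefore fail without (A2).

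### 4.4 Omitting (A3)

Let the $\zeta_i$ be independent with values in $\{2^{-k}:k\ge0\}$ and $P(\zeta_i\le2^{-k})=2^{-6k}$. Independently, let the $A_i$ be independent random sets, each consisting of $0$ and of those points $1/m$, $m\ge1$, selected by independent fair coins. Put

$$R_i=\min(\zeta_{i-1},\zeta_i),\qquad\rho_i(\theta)=R_i\big(1+\operatorname{dist}(\theta,A_i)\big).$$

Let $h$ be the largest power of $2$ not exceeding $n^{-1/100}$. The sequence is 1-dependent, $R_i\le\rho_i\le2R_i$, and $P(R_1\le\eta)\asymp P(R_1\le\eta,R_2\le\eta)\asymp\eta^6$ for $\eta\le1$. So (U1)–(U7), (A1) and (A2) hold with $\Phi(\eta)=\eta^7/(1+\eta^7)$.

Let $m$ be the least integer such that, for every $i\le n$, we have $1/m\in A_i$ exactly when $Y_i<0$. Given $(T_i,\sigma_i,Y_i,\zeta_i)_i$, it is geometric with parameter $2^{-n}$. It is therefore finite and independent of these variables.

At $x=x_{1/m}$, we have $I_i=1$ exactly when $|T_i-1/m|\le h$ and

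$$R_i\le h\ \text{ if }Y_i<0,\qquad R_i\le h/2\ \text{ if }Y_i>0.$$

Given $m$, the averages $M_p(x,0)$ and $s_p$ have variance $O(1/(nh^7))$. Those with $p=1$ have mean zero, while the means of $s_0$ and $s_2$ lie in $[c,C]$. These bounds are uniform in $m$, so Chebyshev's inequality gives

$$\widehat F^{x_{1/m}}(0)=\frac{P(R_1\le h)}{P(R_1\le h)+P(R_1\le h/2)}+o_P(1)=\frac{64}{65}+o_P(1).$$

The estimator is thus not even uniformly consistent. This completes the proof of Proposition 1. ∎

All the hypotheses of Theorem 2 can hold together: in the last example, take instead $\rho_i\equiv R_i$ and $P(\zeta_i\le\eta)=\eta^6$ on $[0,1]$.

## 5 Appendix

Suppose that $|P(A\cap B)-P(A)P(B)|\le\alpha$ for all $A\in\sigma(U)$ and $B\in\sigma(U')$, and that $U,U'$ take values in intervals of lengths $b,b'$. Integrating $\operatorname{Cov}(1_{U>z},1_{U'>z'})$ over $(z,z')$ gives the familiar bound

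$$|\operatorname{Cov}(U,U')|\le bb'\alpha.\tag{7}$$

We begin with two preliminary lemmas. The first says that tripling the threshold allows $L$ times as many coordinates, with the same probability bound.

**Lemma 4** *Let $V_1,\dots,V_m$ be centred random vectors in $[-1,1]^N$, with partial sums $S_k$. Assume that $\sum_kEV_{k,j}^2\le v$ for each coordinate $j$. Assume also that $|P(A\cap B)-P(A)P(B)|\le\alpha$ for all $k$, $A\in\sigma(V_1,\dots,V_k)$ and $B\in\sigma(V_{k+1},\dots,V_m)$. If the integers $L\ge1$ and $\kappa\ge0$ satisfy $24m\alpha\le L^{-2}$ and $N\le L^\kappa$, then*

$$P\Big(\max_{k\le m}\|S_k\|_\infty>3^\kappa\big(v+1+\ln(8L^2)\big)\Big)\le\frac1{2L^2}.$$

**Proof** We use induction on $\kappa$.

• For $\kappa=0$ the $V_k$ are real. Put

$$D_k=E[e^{V_k}\mid V_1,\dots,V_{k-1}],\qquad\Delta_k=(D_k-ED_k)_+,\qquad Q_k=\frac{e^{S_k}}{D_1\cdots D_k}.$$

Then $(Q_k)$ is a positive martingale with mean $1$. By (7),

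$$E\Delta_k=\operatorname{Cov}(1_{D_k>ED_k},e^{V_k})\le e\alpha.$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\ln D_k\le D_k-1\le EV_k^2+\Delta_k$. Hence

$$S_k\le\ln Q_k+v+\sum_{i\le m}\Delta_i.$$

Doob's inequality gives $P(\max_kQ_k>8L^2)\le1/(8L^2)$, and Markov's inequality gives $P(\sum_i\Delta_i>1)\le em\alpha$. The same argument applies to $-V_k$. The probability to be bounded is therefore at most $1/(4L^2)+2em\alpha\le1/(2L^2)$.

• Assume the result for $\kappa$, call its threshold $z$, and let $N\le L^{\kappa+1}$. Split the coordinates into at most $L$ groups of size at most $L^\kappa$. The induction hypothesis applies to each group of coordinates of $V_{k+1},\dots,V_m$. So, with $S_0=0$, the events

$$B_k=\Big\{\max_{k\le l\le m}\|S_l-S_k\|_\infty>z\Big\}$$

have probability at most $1/(2L)$.

Let $\tau$ be the first $k$ with $\|S_k\|_\infty>z$, so that $\{\tau\le m\}=B_0$. On this event $\|S_\tau\|_\infty\le z+1\le2z$. Thus a partial sum can have norm greater than $3z$ only if $B_\tau$ occurs. Consequently

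$$P\Big(\max_k\|S_k\|_\infty>3z\Big)\le\sum_{k=1}^m\big(P(\tau=k)P(B_k)+\alpha\big)\le\frac1{4L^2}+m\alpha\le\frac1{2L^2}.\qquad∎$$

For a bounded measurable $f$, write

$$\nu_n(f)=\frac1{n\varphi}\sum_{i=1}^n\big(f(Z_i)-Ef(Z_i)\big).$$

**Lemma 5** *Assume $\alpha(k)\le Ck^{-a}$, $\varphi\le C$ and (3). Let $\mathscr G_n$ be a family of at most $n^C$ measurable functions satisfying*

$$|f|\le C,\qquad E|f(Z_1)|\le C\varphi,\qquad E|f(Z_1)f(Z_j)|\le C\varphi^{a/(a-1)}\quad(2\le j\le n).\tag{8}$$

*Then $\max_{f\in\mathscr G_n}|\nu_n(f)|=O_{a.co.}(\varepsilon_n)$.*

**Proof** We may assume $|f|\le1$. By (7), (8) and $\varphi^2\le C\varphi^{a/(a-1)}$,

$$\sum_{k=1}^{n-1}|\operatorname{Cov}(f(Z_1),f(Z_{1+k}))|\le C\int_0^\infty\min\big(\varphi^{a/(a-1)},z^{-a}\big)\,dz\le C\varphi.$$

So a sum of $l\le n$ consecutive terms $f(Z_i)$ has variance at most $Cl\varphi$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $q=\lceil1/\varepsilon_n\rceil$, the last possibly shorter. Treat the odd and the even blocks separately. For the $k$-th block of the chosen parity, let $V_k$ be the vector with coordinates

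$$\frac{\varepsilon_n}4\sum_{i\in\text{block}}\big(f(Z_i)-Ef(Z_i)\big),\qquad f\in\mathscr G_n.$$

These coordinates lie in $[-1,1]$. In Lemma 4 we may take $v=C\varepsilon_n^2n\varphi=C\ln n$ and $\alpha=\alpha(q)$, and then $m\alpha\le Cn\varepsilon_n^{a+1}$.

By (3), we can choose $\lambda$ with $1<2\lambda<\gamma(a+1)/2-1$. Put $L=\lceil n^\lambda\rceil$. Then $m\alpha=o(L^{-2})$, and $|\mathscr G_n|\le L^\kappa$ for some $\kappa$ independent of $n$. Applying Lemma 4 to both parities, we get

$$\varepsilon_nn\varphi\max_{f\in\mathscr G_n}|\nu_n(f)|\le C\ln n$$

outside an event of probability at most $n^{-2\lambda}$. This is summable, and $\ln n=\varepsilon_n^2n\varphi$. ∎

**Proof of Lemma 1** We have $|K_1u_1^p|\le CI_1$, which bounds $Es_p$. Next,

$$E[H_y(Y)\mid X]=\int_{-1}^1H_0(z)F^X(y-gz)\,dz.$$

By (H2), this is within $C(h^{b_1}+g^{b_2})$ of $F^x(y)$ when $X\in B(x,h)$. This bounds $Et_p$.

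Put $\mu_p=E[u_1^p\mid I_1=1]$ and take $j=n$ in (2). By (7), each expectation there factorizes up to an error $O(n^{-a})=o(\varphi^2)$. Dividing by $\Phi_x(h)^2$ and using (H3) and (H4), we obtain $\mu_2\ge c$ and $\mu_1^2=o(1)$.

Let primes denote an independent copy. Since $K_1\ge cI_1$,

$$Es_0\,Es_2-(Es_1)^2=\frac{E[K_1K_1'(u_1-u_1')^2]}{2\varphi^2}\ge c\,\frac{E[I_1I_1'(u_1-u_1')^2]}{2\Phi_x(h)^2}=c\,(\mu_2-\mu_1^2).$$

The right side is bounded away from zero. ∎

**Proof of Lemma 2** The map $y\mapsto EH_y(Y)$ is a continuous distribution function. Choose $-\infty=y_0<y_1<\dots<y_n=\infty$ with $EH_{y_l}(Y)=l/n$. Define $f_{x,y}$ by $f_{x,y}(Z_i)=K_iu_i^pH_y(Y_i)$, so that $M_p(x,y)-EM_p(x,y)=\nu_n(f_{x,y})$. By the triangle inequality,

$$|f-f'|\le G\quad\Longrightarrow\quad|\nu_n(f)|\le|\nu_n(f')|+|\nu_n(G)|+\frac{2EG(Z_1)}\varphi.\tag{9}$$

For $y_l\le y\le y_{l+1}$, monotonicity gives

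$$|f_{x,y}-f_{x,y_l}|\le G_l:=C\,1_{B(x,h)}(X)\big(H_{y_{l+1}}(Y)-H_{y_l}(Y)\big),$$

and $EG_l\le C/n$. By (A1), the $2n$ functions $f_{x,y_l}$ and $G_l$, $0\le l<n$, satisfy (8). Lemma 5 and (9) give the result, since $1/(n\varphi)\le\varepsilon_n^2$. ∎

**Proof of Lemma 3** Under the uniform hypotheses, every bound in the proof of Lemma 1 is uniform in $x$. This proves the first assertion.

By (U1), $\varphi\le Ch$. Since $\gamma>1/a$, relation (3) gives $r=o(\varphi^{a/(a-1)})$. In particular $r\le\varphi$ and $r\le h$.

Cover $S_{\mathscr F}$ by at most $n^C$ balls $B(x_k,r)$ with $x_k\in S_{\mathscr F}$, and write $d_k=d(X,x_k)$. Keep the points $y_l$ of the preceding proof. For $x\in S_{\mathscr F}\cap B(x_k,r)$ and $y_l\le y\le y_{l+1}$, we have

$$|f_{x,y}-f_{x_k,y_l}|\le G_{k,l}:=C\,1_{\{d_k\le h+r\}}\Big(\frac rh+1_{\{d_k>h-r\}}+H_{y_{l+1}}(Y)-H_{y_l}(Y)\Big).$$

Indeed, both functions vanish if $d_k>h+r$, and both are bounded if $h-r<d_k\le h+r$. If $d_k\le h-r$, then $X$ lies in both $B(x,h)$ and $B(x_k,h)$, and the Lipschitz conditions in (U3) and (U4) apply.

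By (A3), enlarging $B(x_k,h)$ to $B(x_k,h+r)$ adds mass at most $Cr$. The larger ball therefore has mass at most $C\varphi$. By (A1), for $2\le j\le n$ it contains both $X_1$ and $X_j$ with probability at most $C\varphi^{a/(a-1)}+Cr\le C\varphi^{a/(a-1)}$. Hence the polynomially many functions $f_{x_k,y_l}$ and $G_{k,l}$ satisfy (8). Moreover, by (A3) again,

$$EG_{k,l}\le C\Big(\frac{\varphi r}h+r+\frac1n\Big)\le Cr=C\varphi\,\varepsilon_n^2.$$

Lemma 5 and (9) give the second assertion. ∎
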